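# Sharp memory bounds for trial steps in the non-smooth trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-smooth trust-region method of Apkarian, Noll and Ravanbod admits any trial step of controlled length which achieves a fraction $\theta$ of the optimal model decrease. We determine how many cutting planes this freedom costs in the worst case, when the quadratic term is positive definite. For backtracking trial steps exactly $2+\lceil\log\theta/\log\widetilde\gamma\rceil$ planes are needed in every dimension, where $\widetilde\gamma$ is the threshold for reducing the radius. For arbitrary admissible trial steps in dimension $n\ge2$, no finite number suffices. On Lipschitz convex functions, with a large enough initial radius, the best proximal gap guaranteed by $N$ planes is then of exact order $N^{-4/(n-1)}$. One $H_\infty$-program with three tunable parameters defeats every fixed $N$.

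**Keywords:** Non-smooth trust-region method · bundle method · aggregation · line search · lower bounds · $H_\infty$-control

## 1 Introduction

Bundle methods have to discard cutting planes in order to keep their tangent programs small. In the convex proximal method, Kiwiel's aggregation rule [6] reduces the model to three planes. Ruszczyński [8] asked whether this rule, or any other limit on the number of planes, can be justified for trust regions.

Apkarian, Noll and Ravanbod [2] justify aggregation under two hypotheses. The quadratic term $Q$ is positive definite, and the trial step is the solution $y^k$ of the tangent program. Noll [7] shows that the first hypothesis cannot be removed. The second conflicts with a main feature of the method, which is that any point $z^k$ with sufficient model decrease may be tried in place of $y^k$. In [2] this is handled by returning to $y^k$ after a failure of $z^k$. Whether aggregation works without this fall-back is left open in [2, Remark 6]. That remark also states that $n+2$ planes suffice, by the Carathéodory argument of [1].

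We settle this question for the algorithm of [2] with $Q\succ0$. All results concern the worst case over the permitted trial steps.

1. If $z^k$ is found by backtracking from $y^k$, exactly $2+\lceil\log\theta/\log\widetilde\gamma\rceil$ planes are necessary and sufficient. Thus the line search proposed in [2, Remark 9] needs no fall-back, and three planes suffice if and only if $\theta\ge\widetilde\gamma$.
2. Searching on boundedly many segments, which depend continuously on $y^k$, also needs bounded memory. For rules which retain the aggregate plane, the straight segment is the only regular $C^1$ search arc within the step-length bound with this property.
3. For arbitrary admissible steps and $n\ge2$, no bound on the number of planes ensures convergence. In particular, the bound $n+2$ is not valid in this generality. On Lipschitz convex functions we determine the accuracy guaranteed by $N$ planes, up to a factor independent of $N$, $n$ and the trust-region norm.

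The limited-memory results in [2, Lemma 3], [7, Lemma 5.6], [4] and [9] all draw their cuts at exact subproblem solutions, and are not affected. We use two known geometric ideas. The midpoint argument in Lemma 2 is a version of the hiding sets of Kaibel and Weltge [5]. The projection onto a sphere in Lemma 5 comes from the approximation of convex bodies by polytopes, due to Dudley and to Bronshtein and Ivanov [3].

Section 2 recalls the method and provides two lemmas. Section 3 treats searches along segments and arcs, and Section 4 treats general trial steps. Section 5 gives the example from $H_\infty$-synthesis.

## 2 Trust-region method with limited memory

### 2.1 The inner loop

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $\phi$ be a *strict model* of $f$. This means that $\phi$ is upper semi-continuous, $\phi(\cdot,x)$ is convex, $\phi(x,x)=f(x)$, $\partial_1\phi(x,x)\subset\partial f(x)$, and
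$$f(y)\le\phi(y,x)+o(\|y-x\|)\tag{1}$$
as $x,y$ tend to a common limit. A convex function is its own strict model. If $f=h\circ F$ with $h$ convex and $F$ of class $C^1$, then $h(F(x)+F'(x)(y-x))$ is a strict model [1].

Fix parameters $0<\gamma<\widetilde\gamma<1$, $0<\theta<1$, $M\ge1$, a matrix $Q\succ0$, and a trust-region norm $\|\cdot\|$. Write $|z|_Q^2=z^\top Qz$.

At the serious iterate $x$, a *plane* is an affine minorant of $\phi(\cdot,x)$. It is an *exactness plane* if its value at $x$ is $f(x)$. A *working model* $\phi_k$ is a maximum of finitely many planes, at least one of which is an exactness plane. Put $\Phi_k=\phi_k+\frac12|\cdot-x|_Q^2$. Iteration $k$ of the inner loop of [2, Algorithm 2] is as follows.

- **Trial step.** Let $y^k$ minimize $\Phi_k$ over $\|y-x\|\le R_k$, and put $\Delta_k=f(x)-\Phi_k(y^k)$. Choose an *admissible* point $z^k$, that is,
$$\|z^k-x\|\le M\|y^k-x\|,\qquad P_k:=f(x)-\Phi_k(z^k)\ge\theta\Delta_k .$$
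- **Acceptance.** If $\rho_k=(f(x)-f(z^k))/P_k\ge\gamma$, then $z^k$ is the next serious iterate. The next inner loop starts with radius $R_k$ or $2R_k$.
- **Null step.** Otherwise compute a cut $m_k=\phi(z^k,x)+g_k^\top(\cdot-z^k)$ with $g_k\in\partial_1\phi(z^k,x)$, and build $\phi_{k+1}$. Halve the radius if $\widetilde\rho_k=(f(x)-\phi(z^k,x))/P_k\ge\widetilde\gamma$, and keep it otherwise.

Optimality of $y^k$ gives $g_k^*\in\partial\phi_k(y^k)$ and a normal $v_k$ to the trust region at $y^k$ with $g_k^*+Q(y^k-x)+v_k=0$. The *aggregate plane* is $m_k^*=\phi_k(y^k)+g_k^{*\top}(\cdot-y^k)$. A rule for building the working models is an *aggregating rule* if it always ensures
$$\phi_{k+1}\ge\max\{m_k,m_k^*\}.$$
Kiwiel's rule keeps only $m_k$, $m_k^*$ and an exactness plane.

We measure criticality by the *proximal gap*
$$\Delta(x,R)=f(x)-\min_{\|y-x\|\le R}\Big(\phi(y,x)+\tfrac12|y-x|_Q^2\Big).$$
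It is positive if $0\notin\partial f(x)$, and $\Delta_k\ge\Delta(x,R_k)$.

**Normalization.** In proofs about one inner loop, we change coordinates and subtract a constant so that $x=0$, $f(0)=0$ and $Q=I$. We then write $\psi=\phi(\cdot,0)$, and $|\cdot|$ is the Euclidean norm. The trust-region norm remains arbitrary.

Let $e$ maximize $\|\cdot\|$ on the Euclidean unit sphere. Then
$$\|e\|\,|e^\top z|\le\|z\|\le\|e\|\,|z|\qquad(z\in\mathbb R^n).\tag{2}$$
The second inequality follows from the choice of $e$. A subgradient $v$ of $\|\cdot\|$ at $e$ therefore satisfies $|v|\le\|e\|=v^\top e$. Hence $v=\|e\|e$, which gives the first inequality.

### 2.2 Two lemmas

The first lemma collects what remains true of the argument in [2, Lemmas 2 and 3] when $z^k\ne y^k$. Throughout we put
$$\kappa=\theta(1-\widetilde\gamma)/2 .$$

**Lemma 1.** *Suppose an aggregating rule is used and the inner loop at the non-critical point $x=0$ is infinite. Then the radius is eventually a constant $R$, the $\Delta_k$ eventually decrease to a limit $\Delta\ge\Delta(0,R)>0$, and $y^{k+1}-y^k\to0$. For all large $k$,*
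$$\psi(z^k)>-\widetilde\gamma P_k\ge-P_k+2\kappa\Delta_k,\tag{3}$$
$$P_k+\tfrac12|z^k-y^k|^2\le M\Delta_k.\tag{4}$$

**Proof.** By convexity, $\Delta(0,R_k)\ge(R_k/R_1)\Delta(0,R_1)$. Hence $P_k\ge cR_k$ for some $c>0$. If $R_k\to0$, then (1) and $\|z^k\|\le MR_k$ give
$$\widetilde\rho_k=\rho_k+\frac{f(z^k)-\psi(z^k)}{P_k}\le\gamma+o(1).$$
The radius would then be halved only finitely often, a contradiction. So eventually $R_k=R$ and $\widetilde\rho_k<\widetilde\gamma$. Together with $P_k\ge\theta\Delta_k$, this gives (3).

Expansion at $y^k$ yields
$$m_k^*(z)+\tfrac12|z|^2=-\Delta_k-v_k^\top(z-y^k)+\tfrac12|z-y^k|^2.\tag{5}$$
The left side is a minorant of both $\Phi_k$ and $\Phi_{k+1}$. At $z=y^{k+1}$ we obtain
$$\Delta_k-\Delta_{k+1}\ge\tfrac12|y^{k+1}-y^k|^2,$$
which proves the convergence statements.

At $z=0$, (5) gives $v_k^\top y^k\le\Delta_k$. Since $z^k/M$ lies in the trust region,
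$$v_k^\top(z^k-y^k)\le(M-1)v_k^\top y^k\le(M-1)\Delta_k .$$
Evaluating (5) at $z^k$ now gives (4). $\square$

The second lemma produces infinite inner loops.

**Lemma 2.** *Let $\ell(z)=-D-d^\top z$ be a plane, with $D\ge0$ and $0<\|d\|\le R_k$. Suppose the points $z_0,\dots,z_N$ satisfy:*

*(a) $\psi=\ell$ at $d$ and at all midpoints $(z_i+z_j)/2$, $i\neq j$;*

*(b) $\psi(z_i)>0$ and $f(z_i)>0$ for all $i$;*

*(c) $\|z_i\|\le M\|d\|$ and $|z_i-d|^2\le(1-\theta)(2D+|d|^2)$ for all $i$.*

*If $\phi_k\ge\ell$ and $\phi_k$ has at most $N$ planes, then $y^k=d$. Moreover, some $z_i$ is admissible, is rejected, and leaves the radius unchanged.*

**Proof.** We have
$$\Phi_k(z)\ge\ell(z)+\tfrac12|z|^2=-D-\tfrac12|d|^2+\tfrac12|z-d|^2,$$
with equality at $d$ by (a). Hence $y^k=d$ and $\Delta_k=D+\frac12|d|^2$.

For any plane $m$, the affine function $m-\ell$ is non-positive at all the midpoints. It is therefore positive at no more than one $z_i$. There are $N+1$ points and at most $N$ planes, so $\phi_k(z_i)=\ell(z_i)$ for some $i$. This point is admissible by (c). By (b), it gives $\rho_k<0$ and $\widetilde\rho_k<0$. $\square$

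## 3 Searching along segments and arcs

**Definition 1.** A *search pattern* assigns to each $d\neq0$ a set $Z(d)\subset\mathbb R^n$ containing $d$. Trial steps *follow* $Z$ if they are admissible and $z^k-x\in Z(y^k-x)$.

The *memory* $N(Z)$ is the least $N$ for which some aggregating rule, with at most $N$ planes in $\phi_2,\phi_3,\dots$, makes every inner loop at a non-critical point finite. This is required for all $f$, strict models, initial radii and initial working models, and for all cuts and all trial steps following $Z$. If there is no such $N$, we put $N(Z)=\infty$.

In this terminology, [2, Lemma 3] gives $N(Z)\le3$ for $Z(d)=\{d\}$.

### 3.1 Backtracking

Consider $Z(d)=\{td:0\le t\le1\}$. As in [2, Remark 9], steps with $t<\theta$ are allowed when they are admissible. Put
$$p=\lceil\log\theta/\log\widetilde\gamma\rceil,\qquad\text{so that}\qquad\widetilde\gamma^{\,p}\le\theta<\widetilde\gamma^{\,p-1}.$$

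We label the cut $m_k$ according to the number $a_k=(f(x)-\phi(z^k,x))/\Delta_k$:

- label $i\in\{1,\dots,p-1\}$ if $\widetilde\gamma^{\,i+1}\le a_k<\widetilde\gamma^{\,i}$;
- label $p$ if $a_k<\widetilde\gamma^{\,p}$;
- label $1$ if $a_k\ge\widetilde\gamma$.

The *label rule* keeps a fixed exactness plane, the latest aggregate plane, and the latest cut of each label. It is an aggregating rule with at most $p+2$ planes. For $p=1$ it is Kiwiel's rule.

**Lemma 3.** *With backtracking trial steps and the label rule, every inner loop at a non-critical point is finite.*

**Proof.** Suppose the loop is infinite, and consider only counters large enough for Lemma 1. Write $z^k=t_ky^k$. Since $z^k$ lies in the trust region, $P_k\le\Delta_k$. So (3) gives
$$a_k<\widetilde\gamma P_k/\Delta_k\le\widetilde\gamma.\tag{6}$$

Let $g_0$ be the slope of the exactness plane. Then $\theta\Delta\le P_k\le|g_0||z^k|$, so $\frac12|z^k|^2\ge b$ for some $b>0$. The functions $m_k+\frac12|\cdot|^2$ have a common Lipschitz constant $\Lambda$ on the trust region. Choose $\delta>0$ such that $\Lambda\delta|y^k|\le b/2$ for all $k$.

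We claim that for every fixed $W$ and all large $k$,
$$k<k'\le k+W\text{ successive occurrences of one label}\quad\Longrightarrow\quad t_{k'}\ge t_k+\delta.\tag{7}$$

Suppose $t_{k'}<t_k+\delta$, and put $t=\max\{t_k,t_{k'}\}$. The convex function $s\mapsto\Phi_{k'}(sy^{k'})$ attains its minimum on $[0,1]$ at $1$, so it is non-increasing there. The cut $m_k$ is still present in $\phi_{k'}$. Therefore
$$-P_{k'}\ge\Phi_{k'}(ty^{k'})\ge\psi(z^k)+\tfrac12|z^k|^2-\Lambda|ty^{k'}-z^k|\ge-a_k\Delta_k+\tfrac b2-\Lambda|y^{k'}-y^k| .$$
Since $k'-k\le W$, both $y^{k'}-y^k$ and $\Delta_k-\Delta_{k'}$ tend to $0$. It follows that $P_{k'}/\Delta_{k'}<a_k$ for large $k$.

This has two consequences. First, $a_k>\theta\ge\widetilde\gamma^{\,p}$, so the common label is some $i<p$. Second, (6) gives $a_{k'}<\widetilde\gamma a_k<\widetilde\gamma^{\,i+1}$, so the label of $k'$ is not $i$. This contradiction proves (7).

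Choose an integer $J>1/\delta$ and put $W=pJ$. Among any $W+1$ consecutive counters, some label occurs at least $J+1$ times. For late counters, (7) makes $t_k$ increase by at least $J\delta>1$ along these occurrences. This is impossible. $\square$

One plane fewer is not enough, even if the planes may be arbitrary minorants chosen with full knowledge of $f$.

**Lemma 4.** *There are a strongly convex $f$, a strict model, a non-critical point and a radius with the following property. Every working model with at most $p+1$ planes has an admissible backtracking step which is rejected and leaves the radius unchanged.*

**Proof.** *Construction.* Choose $\delta\in(0,\frac12)$ so small that $\beta:=\widetilde\gamma\delta^\delta-\delta$ satisfies $\beta>0$ and $\beta^{p-1}>\theta$. Then choose $\epsilon>0$ and $\Lambda$ with
$$8(p+1)\epsilon<\min\{\beta^{p-1}-\theta,\ \beta^p\},\qquad\Lambda\delta(\widetilde\gamma\theta/2)^{1/\delta}\ge1.\tag{8}$$
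In particular, $\epsilon<1/16$ and $\Lambda\ge2$. Define the concave function
$$h(s)=\Lambda s\quad(s\le0),\qquad h(s)=\min\{\Lambda s,\ s^\delta,\ 2-s\}\quad(s\ge0).$$
Its maximum is $h(1)=1$. With $C>(2\Lambda/\theta)^2/(2\epsilon)$, put
$$f(z)=-\frac{h(e^\top z)}{2\epsilon}+C|z|^2,\qquad\phi(z,x)=f(z)-C|z-x|^2.$$
This is a strict model, $0$ is not critical, and $\psi(z)=-h(e^\top z)/(2\epsilon)$. Take $R=2\|e\|$.

Every plane at $0$ depends only on $e^\top z$. So $\phi_k(z)=-H(e^\top z)/(2\epsilon)$, where $H$ is a minimum of at most $p+1$ affine functions. The exactness plane is unique, which gives $h(s)\le H(s)\le\Lambda s$.

Put $G(s)=H(s)-\epsilon s^2$. By (2), $y^k=\bar se$, where $\bar s$ maximizes $G$ on $[-2,2]$. We have $\bar G:=G(\bar s)\ge1-\epsilon\ge\frac12$ and $\bar s>0$.

The admissible backtracking steps are the points $se$ with $0\le s\le\bar s$ and $G(s)\ge\theta\bar G$. They satisfy $s\ge\theta/(2\Lambda)$, hence $f(se)>0$, so all of them are rejected. Also $\widetilde\rho_k=h(s)/G(s)$. It remains to derive a contradiction from the assumption
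$$h(s)\ge\widetilde\gamma G(s)\quad\text{for every admissible }s.\tag{9}$$

*The last kink.* By (9), $h(\bar s)>0$, so $\bar s<2$. The function $H$ has a kink in $(0,\bar s]$, since otherwise $G'(\bar s)=\Lambda-2\epsilon\bar s>0$. Let $s_1>\dots>s_r$ be its kinks in this interval, so that $r\le p$. Put $s_{r+1}=0$.

If $s_1=\bar s$, then $H(s_1)\ge\bar G$. Otherwise $G'(\bar s)=0$, so $H$ has slope $2\epsilon\bar s$ on $[s_1,\bar s]$, and $H(s_1)\ge\bar G-\epsilon\bar s^2$. This proves the case $i=1$ of
$$H(s_i)\ge\beta^{i-1}\bar G-4i\epsilon,\qquad i=1,\dots,r+1.\tag{10}$$

*Induction.* Suppose (10) holds for some $i\le r$. By (8),
$$G(s_i)\ge H(s_i)-4\epsilon\ge\beta^{p-1}\bar G-4(p+1)\epsilon\ge\theta\bar G,$$
so $s_i$ is admissible. Then (9) gives $s_i^\delta\ge h(s_i)\ge\widetilde\gamma\theta/2$, and hence $\Lambda\delta s_i\ge1$. Since also $\delta s_i\le1$, we obtain
$$h(\delta s_i)=(\delta s_i)^\delta\ge\delta^\delta h(s_i)\ge\delta^\delta\widetilde\gamma\,(H(s_i)-4\epsilon).$$

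Let $l$ be the affine function which agrees with $H$ on $[s_{i+1},s_i]$. Then $l\ge h$, so $l(0)\ge0$. Its slope is non-negative, because $G$ is non-decreasing on $[0,\bar s]$. Consequently
$$H(s_{i+1})\ge(1-\delta)l(0)=l(\delta s_i)-\delta l(s_i)\ge h(\delta s_i)-\delta H(s_i)\ge\beta H(s_i)-4\epsilon.$$
This proves (10) for $i+1$.

For $i=r+1$, (10) and (8) give $0=H(0)\ge\beta^p/2-4(p+1)\epsilon>0$, a contradiction. $\square$

Starting from the exactness plane, we may apply Lemma 4 at every counter. With Lemma 3 this gives the following.

**Theorem 1.** *For every $n\ge1$, every $Q\succ0$ and every trust-region norm, the backtracking pattern has memory*
$$N(Z)=2+\left\lceil\frac{\log\theta}{\log\widetilde\gamma}\right\rceil .$$
*In particular, Kiwiel's three-plane rule guarantees finite inner loops for this pattern if and only if $\theta\ge\widetilde\gamma$.* $\square$

**Remark 1.** For $\theta=0.01$ and $\widetilde\gamma=0.5$, the memory is nine planes. If one considers only convex functions used as their own models, the formula holds with $\gamma$ in place of $\widetilde\gamma$. Indeed, rejection then gives (6) with $\gamma$, and in Lemma 4 one replaces $\widetilde\gamma$ by $\gamma$ and takes $C=0$.

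### 3.2 Polygonal and curved searches

**Theorem 2.** *Let $Q\succ0$ and let $Z$ be a search pattern.*

*(i) Suppose $Z(d)\subset\bigcup_{i=1}^m[\alpha_i(d),\omega_i(d)]$ for continuous maps $\alpha_i,\omega_i:\mathbb R^n\to\mathbb R^n$. Then $N(Z)\le2+2mM/\kappa$.*

*(ii) Suppose that for some $d\ne0$ there is a set $S\subset Z(d)\cap\{z:\|z\|\le M\|d\|\}$ such that $\operatorname{conv}(S\cup\{0,d\})$ has infinitely many extreme points. Then $N(Z)=\infty$, already for polyhedral convex functions used as their own models.*

**Proof.** (i) Write $z^k=(1-t_k)\alpha_i(y^k)+t_k\omega_i(y^k)$ with $t_k\in[0,1]$, and put $s_k=g_k^\top(\omega_i(y^k)-\alpha_i(y^k))$. Label the cut by three items: the index $i$, the integer $\nu=\lfloor P_k/(\kappa\Delta_k)\rfloor$, and whether $s_k\ge0$.

The proof of (4) applies at every counter, so $1\le\nu\le M/\kappa$. Hence there are at most $2mM/\kappa$ labels. Keep an exactness plane, the aggregate plane, and the latest cut of each label.

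Suppose the loop is infinite. Fix $W$, and let $k<k'\le k+W$ be successive occurrences of one label, with $k$ large. Then
$$m_k(z^{k'})\le-P_{k'}\le-\nu\kappa\Delta_{k'},\qquad m_k(z^k)>-\nu\kappa\Delta_k+\kappa\Delta_k,$$
where the second inequality comes from (3). By Lemma 1 and uniform continuity of $\alpha_i,\omega_i$ on the trust region,
$$(t_k-t_{k'})s_k=g_k^\top(z^k-z^{k'})+o(1)\ge\kappa\Delta-o(1).$$

The $s_k$ are bounded. So $t_k$ moves by at least some $\delta>0$, independent of $W$, in a direction determined by the label. The count at the end of Lemma 3 gives a contradiction.

(ii) Fix $N\ge2$. A line contains at most two extreme points, so there are $2N+2$ extreme points outside $\mathbb Rd$. They belong to $S$. Choose $v\perp d$ which is orthogonal to none of them. After a change of sign, $v^\top z_i>0$ for $N+1$ of these points, say $z_0,\dots,z_N$. Adding a small multiple of $d$ to $v$, we also get $v^\top d>0$.

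Choose $D>0$ so large that (c) of Lemma 2 holds, and put $\ell(z)=-D-d^\top z$. For large $A$, the function $m_0(z)=-Av^\top z$ lies below $\ell$ at $d,z_0,\dots,z_N$, hence also at the midpoints.

Let $E$ consist of $0$, $d$ and the midpoints $(z_i+z_j)/2$, $i\neq j$. Each $z_i$ is extreme and is not in $E$, so $z_i\notin\operatorname{conv}E$. Adding a large multiple of a separating affine function to $\ell$, we obtain an affine $w_i$ with $w_i\le\ell$ on $E$ and $w_i(z_i)>0$. Put
$$f=\psi=\max\{m_0,\ell,w_0,\dots,w_N\},\qquad\phi_1=\max\{m_0,\ell\},\qquad R_1>\|d\|.$$
Then $f(0)=0>f(d)$, and (a)–(c) hold.

If $\phi_k\ge\ell$, Lemma 2 gives a null step in $Z(d)$ which leaves the radius unchanged. Since $y^k=d$ is interior to the trust region, $g_k^*=-d$ and $m_k^*=\ell$. Any aggregating rule therefore has $\phi_{k+1}\ge\ell$. By induction the loop is infinite. $\square$

**Corollary 1.** *Suppose each $Z(d)$ is the image of a $C^1$ arc from $0$ to $d$ with non-vanishing derivative, and is contained in $\{z:\|z\|\le M\|d\|\}$. Then $N(Z)<\infty$ if and only if $Z(d)=[0,d]$ for all $d$.*

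**Proof.** Sufficiency follows from Theorem 1. Conversely, if $N(Z)<\infty$, then the compact set $\operatorname{conv}Z(d)$ is a polytope by Theorem 2(ii). A vertex other than $0$ and $d$ would be attained at an interior parameter of the arc. The tangent cone at that vertex would then contain a non-zero vector and its negative, which is impossible. So the polytope is $[0,d]$, and the arc covers it by connectedness. $\square$

## 4 General trial steps

We now allow all admissible trial steps, and ask how close to criticality $N$ planes can bring the method. Lipschitz constants refer to the norm $|\cdot|_Q$.

### 4.1 Lower bound

The next result assumes nothing about how the working models are built. It therefore covers Carathéodory reduction, recycled planes, and the anticipated planes of [2].

**Theorem 3.** *Let $n\ge2$, $N\ge1$, $L>0$ and $Q\succ0$, and let the trust-region norm be arbitrary. Suppose the ball $\|z\|\le R_1$ contains the ball $|z|_Q\le L$. There are a coercive $L$-Lipschitz convex function $f$, used as its own model, and a point $x$ such that*
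$$\Delta(x,R_1)=2^{-13}(1-\theta)L^2(N+2)^{-4/(n-1)}$$
*and the following holds. For every rule with at most $N$ planes in each working model, some choice of admissible trial steps makes the inner loop at $x$ infinite.*

**Proof.** Put $\sigma=(N+2)^{-1/(n-1)}$. In the unit ball of $e^\perp$, take a maximal set which contains $0$ and has mutual distances at least $\sigma$. The balls of radius $\sigma$ around its points cover the unit ball. So the set has at least $\sigma^{-(n-1)}=N+2$ points.

Lift these points to the unit sphere by $u\mapsto u+\sqrt{1-|u|^2}\,e$, which does not decrease distances. We obtain unit vectors $e,u_0,\dots,u_N$ with mutual distances at least $\sigma$. In particular, $0\le u_i^\top e\le1-\sigma^2/2$.

Define
$$\eta=\sqrt{1-\theta},\qquad a=\frac{L\eta\sigma^2}{64},\qquad r=\frac{\eta a}2,$$
$$d=ae,\qquad c=(a-r)e,\qquad z_i=c+ru_i,$$
and put
$$w_i(z)=u_i^\top(z-c)-r\Big(1-\frac{\sigma^2}8\Big),$$
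$$f(z)=-d^\top z+\frac L2\max\{0,\ |z|-a,\ w_0(z),\dots,w_N(z)\}.$$
Since $a<L/2$, the function $f$ is coercive and $L$-Lipschitz. We verify the hypotheses of Lemma 2 with $D=0$ and $\ell(z)=-d^\top z$.

We have $|z_i|\le a$ and $|z_i-d|\le2r=\eta a$. With (2), this gives (c).

Next, $w_i(d)=r(u_i^\top e-1+\sigma^2/8)<0$. Every midpoint has Euclidean norm at most $a$, and its distance from $c$ is at most
$$r\sqrt{1-\sigma^2/4}\le r(1-\sigma^2/8).$$
So all $w_i$ are non-positive at the midpoints, and (a) holds.

Finally, $f(z_i)\ge-a^2+Lr\sigma^2/16=a^2>0$, which is (b).

Since $w_i(0)<0$ for all $i$, we have $f=\ell$ near $0$. Thus $\ell$ is the only exactness plane, and every working model satisfies $\phi_k\ge\ell$. Lemma 2 therefore applies at every counter. Since $f\ge\ell$ with equality at $d$, the gap is $\Delta(0,R_1)=a^2/2$, which is the stated value. $\square$

### 4.2 Matching upper bound

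We need to count the cuts which separate points of a ball from one level set. The exponent is $(n-1)/2$ because these cuts can be mapped to well separated points of a sphere.

**Lemma 5.** *Let $n\ge2$ and let $\psi$ be convex and $L$-Lipschitz. Let $z_1,\dots,z_m$ lie in a Euclidean ball of radius $r$, and let $g_i\in\partial\psi(z_i)$. Suppose that for some $c\in\mathbb R$ and $\epsilon>0$,*
$$\psi(z_i)\ge c+\epsilon\quad\text{for all }i,\qquad\psi(z_i)+g_i^\top(z_j-z_i)\le c\quad\text{for }i<j.$$
*Then $m\le1+60\,n\,(32rL/\epsilon)^{(n-1)/2}$.*

**Proof.** Put $h_i=\psi(z_i)-c\ge\epsilon$. For $i<m$ we have $h_i\le g_i^\top(z_i-z_m)\le2r|g_i|$, so $g_i\neq0$. Choose $\lambda_i>0$ such that $\zeta_i=z_i+\lambda_ig_i$ lies on the concentric sphere of radius $2r$. Then $r\le\lambda_i|g_i|\le3r$, and hence
$$\lambda_i\ge r/L,\qquad\lambda_ih_i\le6r^2 .$$

Divide the indices $i<m$ into classes, indexed by integers $a,b\ge0$, according to
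$$(3/2)^a\le h_i/\epsilon<(3/2)^{a+1},\qquad(3/2)^b\le\lambda_iL/r<(3/2)^{b+1}.$$

Let $i<j$ lie in one class. Then $g_i^\top(z_i-z_j)\ge h_i$ by hypothesis. Convexity gives $g_j^\top(z_j-z_i)\ge h_j-h_i\ge-h_i/3$. Also $\lambda_j\le\frac32\lambda_i$. From $|u+v|^2\ge4u^\top v$ we obtain
$$|\zeta_i-\zeta_j|^2\ge4(\lambda_ig_i-\lambda_jg_j)^\top(z_i-z_j)\ge2\lambda_ih_i\ge\sigma^2,\qquad\sigma^2:=2(3/2)^{a+b}\frac{r\epsilon}L .$$

A non-empty class has $\sigma^2\le12r^2$, so $\sigma<4r$. The open balls of radius $\sigma/2$ around its points $\zeta_i$ are disjoint, and they lie in the shell with radii $2r\pm\sigma/2$. Comparing volumes, the size of the class is at most
$$\frac{n\sigma(4r)^{n-1}}{(\sigma/2)^n}=2n\Big(\frac{32rL}\epsilon\Big)^{(n-1)/2}\Big(\frac23\Big)^{(a+b)(n-1)/2}.$$
Now sum over $a,b\ge0$, using $n\ge2$ and $(1-\sqrt{2/3})^{-2}<30$. $\square$

**Theorem 4.** *Let $n\ge2$, $N\ge3$ and $Q\succ0$, and let $\phi(\cdot,x)$ be $L$-Lipschitz. Suppose the rule keeps an exactness plane, the aggregate plane, and the $N-2$ latest cuts. If the inner loop at the non-critical point $x$ is infinite, with final radius $R$, then*
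$$\Delta(x,R)\le C\,(M-\theta)\,L^2N^{-4/(n-1)},\qquad C=96^2\,(368M)^4\,\kappa^{-6}.$$

**Proof.** With $\Delta$ from Lemma 1, put
$$\epsilon=\kappa\Delta,\qquad r=3\sqrt{(M-\theta)\Delta},\qquad X=32rL/\epsilon .$$
For large $k$ we have $\Delta_k\le2\Delta$. Then (4) gives $P_k\le2M\Delta$ and $|z^k-y^k|\le2r/3$. Since $y^{k+1}-y^k\to0$, there is a late block of $N-1$ consecutive counters whose trial points lie in one ball of radius $r$.

For $k<k'$ in this block, the cut $m_k$ is present in $\phi_{k'}$. Together with (3), this gives
$$m_k(z^{k'})\le-P_{k'}\quad(k<k'),\qquad\psi(z^k)>-P_k+2\epsilon.\tag{11}$$
The block contains at least two counters, so
$$2\epsilon<\psi(z^{k+1})-m_k(z^{k+1})\le4rL,$$
and hence $X>1$.

Group the counters of the block by $\nu=\lfloor P_k/\epsilon\rfloor$. Since $1\le\nu\le2M/\kappa$, there are at most $A=2M/\kappa$ groups. By (11), each group satisfies the hypotheses of Lemma 5 with $c=-\nu\epsilon$. Therefore
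$$N\le\tfrac32(N-1)\le\tfrac32A\big(1+60nX^{(n-1)/2}\big)\le92\,nA\,X^{(n-1)/2}.$$
Using $n^{1/(n-1)}\le2$, we deduce
$$N^{4/(n-1)}\le(184A)^4X^2=C\,(M-\theta)L^2/\Delta .$$
The claim follows from $\Delta(x,R)\le\Delta$. $\square$

The two theorems determine the accuracy of the complete algorithm. Consider $L$-Lipschitz convex functions which are bounded below and are used as their own models. Let $Q\succ0$ be fixed throughout the run, and let the initial radius $R_1$ be as in Theorem 3.

For a given rule, take the supremum of $\inf_j\Delta(x^j,R_1)$ over these functions and all runs with admissible trial steps, where the $x^j$ are the serious iterates. Let $\mathcal E(N,n)$ be the infimum of this quantity over all rules with at most $N$ planes in each working model.

**Corollary 2.** *For $n\ge2$ and $N\ge3$,*
$$2^{-16}(1-\theta)\ \le\ \frac{\mathcal E(N,n)}{L^2N^{-4/(n-1)}}\ \le\ C\,(M-\theta).$$

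**Proof.** The lower bound follows from Theorem 3, since $N+2\le\frac53N$ and $(3/5)^4>2^{-3}$.

For the upper bound, use the rule of Theorem 4. Here $\widetilde\rho_k=\rho_k$, so the radius never falls below $R_1$. Every serious step thus decreases $f$ by at least $\gamma\theta\Delta(x^j,R_1)$. If there are infinitely many serious steps, these gaps tend to $0$. Otherwise the last serious iterate is critical, or Theorem 4 applies to it. $\square$

**Remark 2.** To guarantee a gap of at most $\varepsilon L^2$, one needs
$$N\ge\big(2^{-16}(1-\theta)/\varepsilon\big)^{(n-1)/4}.$$
For small fixed $\varepsilon$, this is exponential in $n$. No selection of planes improves on the accuracy of the rule in Theorem 4 by more than a factor depending on $\theta$, $\widetilde\gamma$ and $M$. For $M=1$, the two bounds also have the same order as $\theta\to1$. They then vanish linearly in $1-\theta$, in agreement with [2, Lemma 3].

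## 5 An example from $H_\infty$-synthesis

The function in Theorem 3 depends on $N$. We now give one objective and one starting point which serve for all $N$. For $x=(u_1,u_2,t)=(u,t)\in\mathbb R^3$, let
$$F(x)=\Big(1+\tfrac12|x|^2\Big)I_3+\begin{pmatrix}0&0&0\\0&u_1-t&u_2\\0&u_2&-u_1-t\end{pmatrix}.$$
Its eigenvalues are $1+\frac12|x|^2$ and $\frac12(|u|\pm1)^2+\frac12(t-1)^2$, all non-negative. Hence
$$f(x):=\overline\sigma(F(x))=\lambda_{\max}(F(x))=1+\tfrac12|x|^2+\chi(x),\qquad\chi(u,t)=\max\{0,|u|-t\}.$$
This function is strongly convex, with minimum $f(0)=1$.

It is also a structured $H_\infty$-objective. Write $F(x)=I+\sum_ix_iF_i+\frac12\sum_ix_i^2I$. Take the static plant with exogenous input $w\in\mathbb R^3$, controls $\mu_i,\mu_i'\in\mathbb R^3$ and measurements $(w,\mu_i)$ for $i=1,2,3$. Let its regulated output be
$$w+\sum_i\big(F_i\mu_i+\tfrac12\mu_i'\big).$$
The controller $K(x)=\operatorname{diag}(x_1I_6,x_2I_6,x_3I_6)$ sets $\mu_i=x_iw$ and $\mu_i'=x_i\mu_i$. The loop is well-posed for all $x$, and its transfer matrix equals $F(x)$ at every frequency.

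We use the eigenvalue model of [2, Remark 3]:
$$\phi(y,x)=\lambda_{\max}\big(F(x)+F'(x)(y-x)\big)=f(y)-\tfrac12|y-x|^2 .$$

**Theorem 5.** *Run the method on this objective with $Q=I$, the Euclidean or the maximum norm, $x^1=(0,0,1)$, and initial radius at least $1$. Let $N\ge2$, and use any rule with at most $N$ planes in each working model. Then there is a run with admissible trial steps which ends in an infinite inner loop at a point $x$ with*
$$f(x)-\min f>\frac{(1-\theta)^2}{2(N+1)^4}.$$

**Proof.** Put $\eta=\sqrt{1-\theta}$, and consider a serious iterate $x=(0,0,\tau)$ with $0<\tau\le1$ and radius at least $1$. Since $\chi=0$ near $x$, the only exactness plane is $\ell(y)=f(x)+x^\top(y-x)$, and $\phi(\cdot,x)=\ell+\chi$. So every working model satisfies
$$1+\tfrac12|y|^2\le\Phi_k(y)\le f(y).$$
It follows that $y^k=0$ and $\Delta_k=\tau^2/2$.

The point $\eta x$ is admissible and has $\rho_k=1$. It is accepted, and the radius does not decrease. We take these steps until $\tau\le\eta/(N+1)^2$ holds for the first time. Then $\tau>\eta^2/(N+1)^2$, which gives the stated bound on $f(x)-\min f=\tau^2/2$.

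At this iterate, put $\alpha=\pi/(N+1)$, $r=\eta\tau/2$ and
$$z_i=r\,(\cos2i\alpha,\ \sin2i\alpha,\ \cos\alpha),\qquad i=0,\dots,N.$$
We apply Lemma 2, translated to $x$, with $D=0$ and $d=-x$.

All midpoints satisfy $|u|\le r\cos\alpha=t$. So $\chi$ vanishes there and at $0$, which gives (a).

Since $1-\cos\alpha\ge2\alpha^2/\pi^2$, we have $\chi(z_i)\ge\eta\tau/(N+1)^2\ge\tau^2$. Therefore
$$f(z_i)-f(x)\ge\phi(z_i,x)-f(x)=\tau r\cos\alpha-\tau^2+\chi(z_i)>0,$$
which is (b).

Finally, $|z_i|^2\le2r^2\le(1-\theta)\tau^2$. Since $r\le\tau/2\le\tau\cos\alpha$, we also have
$$|z_i-x|^2\le2r^2-2\tau r\cos\alpha+\tau^2\le\tau^2.$$
Thus $\|z_i-x\|\le\tau=\|d\|$ in both norms, and (c) holds. Lemma 2 now applies at every counter. $\square$

## 6 Conclusion

With a positive definite quadratic term, the memory needed by the trust-region method of [2] depends on the set in which trial steps are sought. Backtracking requires exactly $2+\lceil\log\theta/\log\widetilde\gamma\rceil$ planes, and the label rule attains this number without additional function evaluations. Continuous polygonal patterns with boundedly many segments also need bounded memory, whereas curved regular arcs within the step-length bound defeat every aggregating rule with bounded memory.

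For arbitrary admissible steps in dimension $n\ge2$, the worst-case proximal gap on Lipschitz convex functions is of order $N^{-4/(n-1)}$. A convergence guarantee with bounded memory therefore requires a restriction on the trial steps or a modification of the inner loop, such as the fall-back in [2].
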